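# A Sharp Additive Threshold for Semirandom Planted Bipartite Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semirandom planted bipartite subgraph model, an arbitrary bipartite graph on $k$ of the $n$ vertices has color classes whose sizes are within a factor $t$ of each other. It is joined to the other vertices by random edges of density $p\le 1/2$, and an adversary then chooses the graph on those vertices. We ask whether one can efficiently find an induced bipartite subgraph as large as the planted one. For a planted independent set of linear size, Feige and Kilian showed that this is possible down to $p=\Theta(\log n/n)$.

For bipartite graphs the answer is governed by $h=\ln(1+t)/\ln\frac1{1-p}$, which is about $\ln(1+t)/p$ for small $p$. Fix $t$ and $\epsilon$. When $k\ge p^{-C}\sqrt{n\ln n}$, with $C=C(t,\epsilon)$, we find $k-(1+\epsilon)h$ vertices in polynomial time and $k$ vertices in time $n^{O(h)}$. Conversely, when $k/n$ is bounded away from $0$ and $1$ and $p=n^{-\gamma}$ with $0<\gamma<1/2$, finding $k-(1-\epsilon)h$ vertices is NP-hard under randomized reductions. The two bounds meet for small $\gamma$. The exponent $O(h)$ is optimal under the randomized Exponential Time Hypothesis.

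**Keywords and phrases** Semirandom Models, Odd Cycle Transversal, Hardness of Approximation, Parameterized Complexity

## 1 Introduction

Finding a largest induced bipartite subgraph is NP-hard [20]. The complementary problem, Odd Cycle Transversal, asks for the fewest vertices whose deletion makes a graph bipartite. It has an $O(\sqrt{\log n})$-approximation [1].

Feige and Kilian [8] showed that a little randomness makes the related independent set problem easy. They plant an independent set of size $k=\Omega(n)$, include each edge leaving it with probability $p$, and let an adversary add any further edges that keep it independent. Their algorithm finds an independent set of size at least $k$ as soon as $p\ge(1+\epsilon)\ln n/k$.

Louis and Vora [16] replaced the independent set by an arbitrary bipartite graph.

▶ **Definition 1** ([16]). *An instance of $\mathrm{SRPB}(n,k,p,t)$ is a graph $G=(V,E)$ on $n$ vertices, generated in three steps.*

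1. *A random $k$-set $S$ receives an arbitrary bipartite graph with color classes $S_1,S_2$, where $1\le |S_2|/|S_1|\le t$.*
2. *Each pair between $S$ and $\bar S=V\setminus S$ becomes an edge independently with probability $p$.*
3. *An adversary who sees these edges chooses $G[\bar S]$.*

*In the variant $\mathrm{SRPB}^+(n,k,p,t)$, the adversary may also add edges between $S$ and $\bar S$ in the last step.*

For $p=1/2$, $t<3$ and $k=\Omega(\sqrt{n\log n})$, they compute a polynomial-size list of sets, one of which is close to $S$. That set need not induce a bipartite graph. We therefore return to the objective of Feige and Kilian:

> *Can one find an induced bipartite subgraph with $k$ vertices? If not, how many vertices must be given up?*

An algorithm has *deficit* $\ell$ if it outputs an induced bipartite subgraph with at least $k-\ell$ vertices. Throughout, $k$ is even, $p\le1/2$, and the algorithm knows $k,p,t$. Define
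$$h=\frac{\ln(1+t)}{\ln\frac1{1-p}},\qquad\text{so that}\qquad (1-p)^h=\frac1{1+t}.$$
Then $\log_2(1+t)\le h\le\ln(1+t)/p$, and $h\sim\ln(1+t)/p$ as $p\to0$. We show that $h$ is the threshold for the deficit.

▶ **Theorem 2.** *For every $t\ge1$ and $\epsilon\in(0,1]$ there is $C$ such that the following holds whenever $k\ge p^{-C}\sqrt{n\ln n}$. With probability $1-O(1/n)$ over $\mathrm{SRPB}(n,k,p,t)$, a deterministic algorithm achieves deficit $(1+\epsilon)h$ in time $n^{O(\log((1+t)/\epsilon))}$, and another achieves deficit $0$ in time $n^{O(h)}$. The constants hidden in the exponents are absolute.*

In the lower bounds, an algorithm may be randomized and must succeed with probability $2/3$ for every planted graph and every adversary.

▶ **Theorem 3.** *Fix $t\ge1$, $\epsilon\in(0,1/2)$ and $\gamma>0$. Let $k(n)$ and $p(n)$ be polynomial-time computable, with $k\le(1-\epsilon)n$, $p\le n^{-\gamma}$ and $pk\to\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

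*(a) No polynomial-time algorithm achieves deficit $(1-\epsilon)\min\{h,n^{1/2-\epsilon}\}$ on $\mathrm{SRPB}(n,k,p,t)$.*

*(b) If also $p\ge n^{\gamma-1}$, no polynomial-time algorithm achieves deficit $(1-\epsilon)h$ on $\mathrm{SRPB}^+(n,k,p,t)$.*

For example, take $k\approx n/2$ and $p=n^{-\gamma}$, with $\gamma$ small in terms of $t$ and $\epsilon$. Then deficit $(1+\epsilon)\ln(1+t)/p$ is achievable in polynomial time, while deficit $(1-\epsilon)\ln(1+t)/p$ is NP-hard. At these densities, the independent set problem is solved with no deficit at all.

The same threshold appears for constant parameters, once we ask how the running time depends on them.

▶ **Theorem 4.** *Fix $\epsilon\in(0,1/2)$ and a polynomial-time computable $k(n)$ with $\sqrt n\le k\le(1-\epsilon)n$. Fix a rational value for one of $p,t$ and let the other range over its admissible rational values. Let $f$ be computable, and consider algorithms for $\mathrm{SRPB}(n,k,p,t)$ that succeed for all $n\ge f(p,t)$.*

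*(a) None achieves deficit $(1-\epsilon)h$ in time $f(p,t)\,n^{O(1)}$, unless Clique has a randomized fixed-parameter algorithm.*

*(b) None achieves deficit $0$ in time $f(p,t)\,n^{o(h)}$, unless the randomized Exponential Time Hypothesis (ETH) fails.*

Under randomized ETH, the exponent for deficit zero is therefore $\Theta(h)$. It is $\Theta(1/p)$ for fixed $t$, and $\Theta(\log(1+t))$ for $p=1/2$.

Our last result handles much sparser cuts, and the stronger adversary.

▶ **Theorem 5.** *For every $t\ge1$ there is $C$ such that the following holds whenever $pn\ge\ln n$ and $k\ge Cn^{2/3}p^{-1/3}$. With probability $1-O(1/n)$ over $\mathrm{SRPB}^+(n,k,p,t)$ and its own coins, a polynomial-time algorithm achieves deficit $O_t\big(n\sqrt{\log n}/(pk)\big)$.*

For $k/n$ bounded away from $0$ and $1$, this matches Theorem 3(b) within a factor $O(\sqrt{\log n})$ at every density $p=n^{-\gamma}$ with $0<\gamma<1$.

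### 1.1 Other Related Work

**Planted Cliques and Independent Sets.** McKenzie, Mehta and Trevisan [17] find $(1-\epsilon)k$ independent vertices in the Feige–Kilian model when $k=\Omega_\epsilon(n^{2/3}p^{-1/3})$. The proof of Theorem 5 adapts their exchange argument. For $p=1/2$, Buhai, Kothari and Steurer [4] reached $k=n^{1/2+\epsilon}$. Without adversarial cut edges, Błasiok, Buhai, Kothari and Steurer [3] reached $\sqrt n\log^2n$ using entrywise products of three rows. Guruswami and Wang [10] improved this to $\sqrt{n\log n}$ with a 1-norm inequality modeled on work of Wootters [19]. We use both ideas.

**Planted Bipartite Subgraphs.** Ghoshal, Louis and Raychaudhury [9] take $k=(1-\zeta)n$, with no balance condition and with $G[\bar S]$ fixed before the cut. For $p>\sqrt\zeta$ and $\zeta=\Omega(\log n/n)$, they make the graph bipartite by deleting $O(\zeta n/p^2)$ vertices. For bounded $t$, Theorem 5 deletes only $\zeta n+O(\sqrt{\log n}/p)$. The algorithms of [11, 15] concern models in which the graph outside the planted set has random edges.

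**Hardness in Semirandom Models.** Feige and Kilian [8] proved NP-hardness for $p<(1-\epsilon)\ln n/k$, where some outside vertices receive no random edges. Feige and Grinberg [7] proved NP-hardness results when an adversary chooses where to plant the solution. Like those reductions, ours hide a small worst-case instance in a large random graph. Here the location of $S$ is random, and every outside vertex can have polynomially many random neighbors in it.

## 2 Proof Overview

Put $\beta=1/(1+t)$, so that each color class has at least $\beta k$ vertices.

**Why $h$ vertices can hide**

Let $S$ consist of $k-a$ mutually non-adjacent *leaves* and an independent set $I$ of $a$ further vertices. Join each vertex of $I$ to each leaf with probability $p$. About a $(1-p)^a$ fraction of the leaves have no neighbor in $I$, and these may share a color with $I$. So this graph is an admissible planted graph when $a$ is somewhat below $h$.

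Seen from the leaves, the vertices of $I$ look exactly like outside vertices. To reach size $k$, an algorithm must add about $a$ such vertices to the leaves. If the cut is dense, the added vertices must be independent, because any two of them have many common neighbors. The adversary can turn this choice into a worst-case problem. For sparse cuts we encode the constraints in small complete bipartite gadgets instead.

**Why no more can hide**

Suppose that we know $S$ up to a few errors. We accept a vertex if it lies in a minimal small set whose number of common neighbors is atypical for a random graph. No outside vertex is accepted.

The vertices of $S$ that are not accepted lie in one color class, and their neighborhoods are nearly $2s$-wise independent for a large constant $s$. All these neighborhoods miss that class, which is a $\beta$ fraction of $S$. A moment inequality shows that there are at most $(1+\epsilon)h$ such vertices.

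For $p=1/2$, we have $h<2$ exactly when $t<3$. This is the range in which Louis and Vora show that all but one vertex of each class has a correlated partner [16, Lemma 9].

## 3 Algorithms and Analysis

### 3.1 Deficit $(1+\epsilon)h$ for $k\ge p^{-C}\sqrt{n\ln n}$

Algorithm 1 below establishes Theorem 2. Let $A_v(j)=1-1/p$ if $vj\in E$, and $A_v(j)=1$ otherwise, including when $j=v$. Entries have absolute value at most $1/p$, and entries across the cut are independent with mean zero. For $Q,T,W\subseteq V$, write
$$A_Q(j)=\prod_{v\in Q}A_v(j),\qquad \langle x,y\rangle_T=\sum_{j\in T}x(j)y(j),$$
$$d_W(Q)=\frac{|\{j\in W: j\text{ is adjacent to all of }Q\}|}{p^{|Q|}k}.$$
Set $\theta=\beta^2p^4/8$, and define the constants
$$\Lambda=3\ln(1+t)+1,\quad s=\lceil3\Lambda+\log_2(4/\epsilon)\rceil,\quad \eta=\epsilon\,4^{-s-1}e^{-4\Lambda},\quad \delta=\frac{\eta}{2s+2}.$$

Since $p\le1/2$, choosing $C$ large lets us assume $k\ge c_1p^{-c_2}\sqrt{n\ln n}$ for any $c_1,c_2$ depending only on $t,\epsilon$. "With high probability" means with probability $1-O(1/n)$.

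---
**Algorithm 1** Accepting vertices that do not look random.

1. For each 3-set $\alpha\subseteq V$, compute
$$V_\alpha=\{x\notin\alpha:\langle A_\alpha,A_x\rangle_V\ge\beta k/4\},$$
$$U_\alpha=\{y\in V:\langle A_y,A_{y'}\rangle_{V_\alpha}\ge\theta k/2\text{ for some }y'\ne y\}.$$
2. For each pair $\alpha,\alpha'$, let $W=U_\alpha\cup U_{\alpha'}$. Call a set $Q$ with $|Q|\le2s$ *atypical* if $|d_W(Q)-1|>(|Q|+1)\delta$, and *typical* otherwise. Let $B(W)$ be the union of the inclusion-minimal atypical sets.
3. Output the largest $B(W)$ that induces a bipartite graph.

---

We begin with the inequality of [10], extended to general $p$ by the same method.

▶ **Lemma 6.** *With high probability, every family $\mathcal B$ of 3-subsets of $S$ satisfies*
$$\sum_{j\in\bar S}\Big|\sum_{\alpha\in\mathcal B}A_\alpha(j)\Big|\le p^{-3}\Big(n\sqrt{|\mathcal B|}+6|\mathcal B|\sqrt{n\ln n}\Big).$$

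**Proof.** Denote the left side by $Y_{\mathcal B}$. For fixed $j$, the variables $A_\alpha(j)$ are orthogonal and have second moment at most $p^{-3}$. Hence $\mathbb EY_{\mathcal B}\le p^{-3}n\sqrt{|\mathcal B|}$.

Let $\Phi=\max_{\mathcal B\neq\emptyset}(Y_{\mathcal B}-\mathbb EY_{\mathcal B})/|\mathcal B|$, and let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle [12], which removes the absolute values, give
$$\mathbb E\Phi\le2\,\mathbb E\max_{\mathcal B}\frac1{|\mathcal B|}\sum_{\alpha\in\mathcal B}\sum_{j\in\bar S}\sigma_jA_\alpha(j)=2\,\mathbb E\max_\alpha\sum_{j\in\bar S}\sigma_jA_\alpha(j)\le2p^{-3}\sqrt{6n\ln n}.$$
Changing the cut edges at one $j\in\bar S$ changes $\Phi$ by at most $p^{-3}$. By McDiarmid's inequality, $\Phi\le\mathbb E\Phi+p^{-3}\sqrt{n\ln n}$ with probability at least $1-n^{-2}$. Finally, $2\sqrt6+1<6$. ◀

▶ **Lemma 7.** *With high probability, each $S_i$ contains a 3-set $\alpha$ with $|V_\alpha\cap S_i|\ge\theta k$ and $|V_\alpha\setminus S|\le\theta p^2k/8$.*

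**Proof.** By Hoeffding's inequality, with high probability every 3-set $\alpha\subseteq S$ satisfies
$$|\langle A_\alpha,A_x\rangle_S|\le\beta k/8\ \ (x\in\bar S),\qquad |\langle A_\alpha,A_x\rangle_{\bar S}|\le\beta k/4\ \ (x\in S\setminus\alpha).\tag{1}$$

Fix $x\in\bar S$ and let $\mathcal B=\{\alpha\subseteq S:x\in V_\alpha\}$. By (1) and Lemma 6,
$$|\mathcal B|\frac{\beta k}8\le\sum_{\alpha\in\mathcal B}\langle A_\alpha,A_x\rangle_{\bar S}\le p^{-4}\Big(n\sqrt{|\mathcal B|}+6|\mathcal B|\sqrt{n\ln n}\Big).$$
Thus $|\mathcal B|\le(16n/(\beta p^4k))^2$. The average of $|V_\alpha\setminus S|$ over 3-sets $\alpha\subseteq S_i$ is therefore $O_t(n^3/(p^8k^5))$, which is at most $\theta^2p^2k/16$. So at most a $\theta/2$ fraction of these sets violate the second conclusion.

Let $m=|S_i|$. Since $S_i$ is independent,
$$\sum_{u,v,w,x\in S_i}\ \sum_{j\in S}A_u(j)A_v(j)A_w(j)A_x(j)=\sum_{j\in S}\Big(\sum_{u\in S_i}A_u(j)\Big)^4\ge m^5\ge\beta km^4 .$$
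Each inner sum on the left is at most $kp^{-4}$, and at most $6m^3$ quadruples have a repeated vertex. Hence at least $\beta p^4m^4/2-6m^3\ge\beta p^4m^4/4$ quadruples of distinct vertices have inner sum at least $\beta k/2$. For these, (1) gives $x\in V_{\{u,v,w\}}$.

The average of $|V_\alpha\cap S_i|$ is consequently at least $\beta p^4m/4\ge2\theta k$. So at least a $\theta$ fraction of the 3-sets satisfy the first conclusion, and one of them satisfies both. ◀

▶ **Lemma 8.** *With high probability, some set $W$ in step 2 satisfies $|W\triangle S|=O_t(p^{-12})$.*

**Proof.** Take $\alpha\subseteq S_i$ from Lemma 7 and put $T=V_\alpha$, so $|T|\le2k$. Let $Z=S_i\setminus U_\alpha$. The vector $\sum_{y\in Z}A_y$ equals $|Z|$ on $T\cap S_i$. Expanding its squared norm on $T$ gives
$$|Z|^2\theta k\le|Z|\cdot2kp^{-2}+|Z|^2\theta k/2.$$
Thus $|S_i\setminus U_\alpha|\le4/(\theta p^2)$.

The coordinates in $T\setminus S$ contribute at most $\theta k/8$ to any $\langle A_y,A_{y'}\rangle_T$. So each $y\in U_\alpha\setminus S$ has a *partner* $y'\ne y$ with $\langle A_y,A_{y'}\rangle_R\ge\theta k/4$, where $R=T\cap S$. Put $L=\lceil32/(\theta^2p^4)\rceil$. We claim that, with high probability, no set $R\subseteq S$ admits $3L$ outside vertices with partners.

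Given $3L$ such vertices, join each to one chosen partner. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colorable. We can therefore select $L$ of the vertices so that none is the chosen partner of another.

Fix $R$, these $L$ vertices and their partners, and condition on the partners' edges to $S$. The $L$ inequalities are now independent. By Hoeffding's inequality, each has probability at most $\exp(-\theta^2p^4k/8)$. A union bound gives failure probability at most
$$2^kn^{2L}\exp(-L\theta^2p^4k/8)\le2^k\exp(-L\theta^2p^4k/16)\le e^{-k}.$$
Hence $|U_\alpha\setminus S|<3L$. Using one 3-set from each class, we get $|W\triangle S|\le6L+8/(\theta p^2)=O_t(p^{-12})$. ◀

The next lemma is the source of the constant $h$. It applies the classical squared-polynomial bound on an atom of a distribution with prescribed moments. See [18] for the case of exact limited independence.

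▶ **Lemma 9.** *Suppose that $Z\subseteq S$, and that $|d_S(Q)-1|\le\eta$ for all $Q\subseteq Z$ with $|Q|\le2s$. Then $|Z|\le(1+\epsilon)h$.*

**Proof.** Two vertices in different color classes have no common neighbor in $S$. So $Z$ lies in one class $S_i$.

Suppose that the conclusion fails, and shrink $Z$ to size $z=\lfloor(1+\epsilon)h\rfloor+1$. Put $\rho=p/(1-p)\le1$, so that $h=\ln(1+t)/\ln(1+\rho)$. Since $\rho/\ln(1+\rho)\le1/\ln2$, we have $\rho z\le\rho(2h+1)\le\Lambda$.

Regard $A_v$ as the random variable $A_v(j)$, with $j$ uniform in $S$. For nonempty $R\subseteq Z$ with $|R|\le2s$,
$$|\mathbb EA_R|=\Big|\sum_{Q\subseteq R}(-1)^{|Q|}d_S(Q)\Big|\le4^s\eta.\tag{2}$$
Define
$$g=\sum_{Q\subseteq Z,\ |Q|\le s}\rho^{|Q|}A_Q,\qquad F=\sum_{r=0}^s\binom zr\rho^r\ge1 .$$
When $j\in S_i$, every $A_v$ with $v\in Z$ equals $1$, so $g=F$. Hence $\mathbb Eg^2\ge\beta F^2$.

As $A_v\in\{1,-1/\rho\}$, we have $A_v^2=\rho^{-1}+(1-\rho^{-1})A_v$. Use this identity to write $g^2$ as a combination of the $A_R$ with $|R|\le2s$. Only products $A_QA_{Q'}$ with $Q=Q'$ contribute a constant term, and these constant terms sum to $F$. The absolute values of all coefficients sum to at most
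$$\sum_{Q,Q'\subseteq Z}\rho^{|Q|+|Q'|}(2/\rho)^{|Q\cap Q'|}=(1+4\rho)^z\le e^{4\Lambda}.$$
By (2), $\beta F^2\le F+4^s\eta e^{4\Lambda}=F+\epsilon/4$. Therefore $\beta F\le1+\epsilon/4$.

On the other hand, $(1+\rho)^z>(1+t)^{1+\epsilon}$, and
$$(1+\rho)^z-F\le\sum_{r>s}\Lambda^r/r!\le2^{-s}e^{2\Lambda}\le\epsilon/4.$$
So $\beta F\ge(1+t)^\epsilon-\epsilon/4\ge1+\epsilon\ln2-\epsilon/4>1+\epsilon/4$, a contradiction. ◀

▶ **Lemma 10.** *With high probability, every $W$ with $|W\triangle S|\le\delta p^{2s}k/4$ satisfies $B(W)\subseteq S$ and $|S\setminus B(W)|\le(1+\epsilon)h$.*

**Proof.** Let $|Q|\le2s$ and $v\in Q\cap\bar S$, and condition on all edges between $Q-v$ and $S$. The number of common neighbors of $Q$ in $S$ is then binomial, with mean $d_S(Q-v)p^{|Q|}k$. Bernstein's inequality and a union bound show that, with high probability, all such $Q,v$ satisfy
$$d_S(Q-v)\le2\quad\Longrightarrow\quad|d_S(Q)-d_S(Q-v)|\le\delta/2.\tag{3}$$

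The hypothesis on $W$ gives $|d_W(Q)-d_S(Q)|\le\delta/4$ whenever $|Q|\le2s$. In particular, the empty set is typical, and every typical $Q$ has $|d_S(Q)-1|\le\eta$.

Suppose that $v\in Q\cap\bar S$ and $Q-v$ is typical. By (3),
$$|d_W(Q)-1|\le\delta/4+\delta/2+\delta/4+|Q|\delta,$$
so $Q$ is typical. Thus no minimal atypical set meets $\bar S$, and $B(W)\subseteq S$.

Every atypical set contains a minimal one, which is nonempty. So $S\setminus B(W)$ contains no atypical set, and Lemma 9 applies to it. ◀

**Proof of Theorem 2.** For large $C$, the set $W$ from Lemma 8 meets the hypothesis of Lemma 10. Then $B(W)$ induces a bipartite graph on at least $k-(1+\epsilon)h$ vertices. The running time is $n^{O(s)}$, and $s=O(\log((1+t)/\epsilon))$.

For deficit zero, take $\epsilon=1$ and test $B(W)\cup Z$ for every $W$ and every set $Z$ of at most $2h$ vertices. One of these sets is $S$. Since $s=O(\log(1+t))=O(h)$, the running time is $n^{O(h)}$. ◀

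### 3.2 Sparse Cuts and Added Edges

We turn to Theorem 5. Let $\mathcal K$ be the set of positive semidefinite matrices $P$, indexed by $V$, such that $0\le P_{uv}\le P_{vv}\le1$ for all $u,v$, and $P_{uv}=0$ for $uv\in E$. Write $P(X,Y)=\sum_{u\in X,v\in Y}P_{uv}$ and $\tau(P)=\sum_{v\in\bar S}P_{vv}$. The matrix $P^*=1_{S_1}1_{S_1}^\top+1_{S_2}1_{S_2}^\top$ belongs to $\mathcal K$. As usual, we disregard the arbitrarily small numerical error in solving semidefinite programs.

---
**Algorithm 2** Localizing $S$ by semidefinite programming.

1. Find $P\in\mathcal K$ maximizing $\sum_v\min\{\beta k,P(v,V)\}$.
2. For each $v_1,v_2\in V$, set $w_u=P_{uv_1}+P_{uv_2}$. Find $P'\in\mathcal K$ of maximum trace subject to $\sum_uw_uP'_{uv}\ge(\beta^2k/4)P'_{vv}$ for all $v$.
3. For each such $P'$, let $W=\{v:P'_{vv}\ge1/2\}$. Delete from $G[W]$ an $O(\sqrt{\log n})$-approximate minimum odd cycle transversal, using [1].
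4. Output the largest remaining graph.

---

▶ **Lemma 11.** *If $pn\ge\ln n$, then with probability at least $1-1/n$, every $P\in\mathcal K$ satisfies $P(S,\bar S)\le C_0\sqrt{nk\,\tau(P)/p}$, where $C_0$ is absolute.*

**Proof.** Let $M$ be the $S\times\bar S$ matrix with entry $1-1/p$ on the random cut edges and $1$ elsewhere. A centered random adjacency matrix with independent edge probabilities at most $p$ has norm $O(\sqrt{pn})$ with probability at least $1-1/n$ when $pn\ge\ln n$ [13, Theorem 5.2]. Hence $\|M\|\le C_0\sqrt{n/p}$.

Write $P_{uv}=\langle x_u,x_v\rangle$. Since $P$ vanishes on edges,
$$P(S,\bar S)=\sum_{u\in S,v\in\bar S}M_{uv}\langle x_u,x_v\rangle\le\|M\|\sqrt{k\,\tau(P)}.\qquad◀$$

**Proof of Theorem 5.** Put $\xi=\beta^4/40$. For large $C$, Lemma 11 gives $P(S,\bar S)\le\xi k^2$.

Compare $P$ with the feasible matrix obtained by keeping its $\bar S\times\bar S$ block, zeroing the other entries and adding $P^*$. The vertices of $S$ now contribute $\beta k^2$ to the objective, and those of $\bar S$ lose at most $\xi k^2$ in total. By optimality,
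$$\sum_{v\in S}\big(\beta k-\min\{\beta k,P(v,V)\}\big)\le\xi k^2 .$$
It follows that $P(S,S_i)\ge(\beta^2-2\xi)k^2$ for $i=1,2$, and hence
$$\sum_{v\in S}\Big(P(v,S_i)-\frac{16}{\beta^2}P(v,\bar S)\Big)\ge\frac{\beta^2k^2}2 .$$
As $P(v,S_i)\le k$, some $v_i\in S$ has $P(v_i,S_i)\ge\beta^2k/2$ and $P(v_i,\bar S)\le\beta^2k/16$.

Consider step 2 for this pair $v_1,v_2$. The weights $w_u$ lie in $[0,2]$. They total at least $\beta^2k/2$ on each $S_i$ and at most $\beta^2k/8$ on $\bar S$. So $P^*$ is feasible, and $\operatorname{tr}P'\ge k$. For $v\in\bar S$, the constraint implies $P'(S,v)\ge\beta^2kP'_{vv}/16$. Summing over $v$ and applying Lemma 11, with $\tau=\tau(P')$, gives
$$\beta^2k\tau/16\le C_0\sqrt{nk\tau/p},\qquad\text{so}\qquad\tau=O_t(n/(pk)).$$

Since $\operatorname{tr}P'\ge k$, we also have $\sum_{v\in S}(1-P'_{vv})\le\tau$. Thus $|W\setminus S|\le2\tau$ and $|S\setminus W|\le2\tau$. The set $W\setminus S$ is an odd cycle transversal of $G[W]$, so step 3 deletes $O(\tau\sqrt{\log n})$ vertices. ◀

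## 4 Hardness

### 4.1 Simulating a Random Cut

A reduction must produce a random-looking cut without knowing which set is planted. Both of our reductions use the following construction.

Let $\mu_T$ be the law of a random subset of $T$ that contains each element independently with probability $p$. A *template* consists of:

- a graph on a set $K$ of $k-a$ vertices;
- a graph on a disjoint set $X$;
- for each $x\in X$, a nonempty family $\mathcal N_x$ of subsets of $K$.

To generate $G$, add a clique $Y$ of $n-|K|-|X|$ vertices. Independently, draw the neighborhood in $K$ of each $x\in X$ from $\mu_K$ conditioned on $\mathcal N_x$. Draw the neighborhood in $K\cup X$ of each $y\in Y$ independently from $\mu_{K\cup X}$. Finally, permute the vertex labels uniformly at random.

The graph $G^+$ is generated in the same way, except that $Y$ is joined to all other vertices. In either graph, an induced bipartite subgraph uses at most two vertices of $Y$.

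▶ **Lemma 12.** *Let $I\subseteq X$ have size $a$, and put $S=K\cup I$. Suppose that $G[S]$ is admissible in step 1 of Definition 1 with probability at least $1-\xi$. Suppose also that $n-k\ge2|X|$, and that*
$$\mu_K(\mathcal N_x)\,\mu_I\big(\{N(x)\cap I\}\big)\ge q\qquad\text{for all }x\in X\setminus I.$$

*(a) $G$ is within total variation distance $\xi+|X|/\sqrt{q(n-k)}$ of a mixture of $\mathrm{SRPB}(n,k,p,t)$ distributions.*

*(b) $G^+$ is within distance $\xi+|X|(1-q)^{\lfloor(n-k)/|X|\rfloor}$ of a mixture of $\mathrm{SRPB}^+(n,k,p,t)$ distributions.*

**Proof.** (a) Before relabeling, the neighborhoods in $S$ of the $n-k$ outside vertices are independent of each other and of $G[S]$. Those from $Y$ have law $\mu_S$. For $x\in X\setminus I$, the law is $\mu_S$ conditioned on an event $\mathcal E_x$ of probability at least $q$.

Shuffle one sample conditioned on $\mathcal E_x$ with $\ell-1$ unconditioned samples. The density of the result with respect to $\mu_S^{\ell}$ is
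$$\frac1\ell\sum_{i=1}^{\ell}\frac{1[\omega_i\in\mathcal E_x]}{\mu_S(\mathcal E_x)}.$$
This has mean $1$ and variance at most $1/(q\ell)$. So the total variation distance from $\mu_S^\ell$ is at most $1/(2\sqrt{q\ell})$.

Remove the conditionings one at a time, using the $|Y|\ge(n-k)/2$ unconditioned samples at each step. After relabeling, the joint law of $S$, $G[S]$ and the cut is within the stated distance of a mixture of the laws produced by steps 1 and 2 of Definition 1. In step 3, let the adversary sample $G[\bar S]$ from its conditional law under our construction, acting arbitrarily if that law is undefined. This does not increase the distance. The adversary need not be efficient.

(b) Plant a graph with the law of $G[S]$, replacing it by a fixed admissible graph if necessary, and draw the random cut. For each $x\in X\setminus I$, the adversary reserves a separate, randomly chosen and ordered group of $\lfloor(n-k)/|X|\rfloor$ outside vertices. The first vertex in the group whose neighborhood lies in $\mathcal E_x$ plays the role of $x$. All unchosen outside vertices are joined to everything, and the chosen ones receive the template's edges. Unless the planted graph was replaced or some group has no suitable vertex, this reproduces the construction of $G^+$. ◀

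### 4.2 Polynomially Small $p$

A *term* is a conjunction of literals on distinct Boolean variables. We use the following form of the PCP theorem [2].

▶ **Fact 13.** *For every $\eta>0$ there is $r$ for which the following problem is NP-hard. Given an integer $m$ and a list of at most $2^rm$ terms, each with at most $r$ literals, distinguish these cases:*

- *(Yes) Some assignment satisfies at least $m$ terms.*
- *(No) Every assignment satisfies at most $\eta m$ terms.*

Indeed, repeat a PCP verifier until its soundness error is at most $\eta$, and let $m$ be its number of random strings. For each string, list the accepting local views, as in [6].

**Proof of Theorem 3.** Let $D=\min\{h,n^{1/2-\epsilon}\}$ in part (a), and $D=h$ in part (b). Take an instance of Fact 13 with $\eta=\epsilon/8$ and $m$ large. Put $n=m^c$ for a sufficiently large constant $c$, so that $m=o(D)$. Set
$$R=\Big\lfloor\frac{(1-\epsilon/4)D}m\Big\rfloor,\quad a=Rm,\quad\kappa=\frac{100r2^r\ln(1+t)}\eta,\quad M=\Big\lceil\frac\kappa{pm}\Big\rceil.$$
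Then $a=(1-\epsilon/4-o(1))D$, and $a=O(1/p)=o(k)$.

*The template.* For a variable $z_i$ that occurs in $o_i$ terms, put into $K$ a complete bipartite *gadget* with sides $L_i^0,L_i^1$, each of size $o_iM$. The gadgets have $O(mM)=O(1/p)=o(k)$ vertices in total. Fill $K$ up to size $k-a$ with isolated vertices, called leaves.

The set $X$ is independent and has $R$ copies of every term, so $|X|\le2^ra$. The family $\mathcal N_x$ consists of the sets that contain exactly one vertex of $L_i^b$ for each literal "$z_i=b$" of $x$, and no other gadget vertex. There is no condition on leaves. We can generate $G$ and $G^+$ in polynomial time, up to negligible sampling error.

*Yes instances.* Fix an assignment $z$ and $m$ terms that it satisfies. Let $I$ consist of their $a$ copies. Give color 1 to $I$ and to all sides $L_i^{1-z_i}$. Give color 2 to all sides $L_i^{z_i}$ and to the leaves with a neighbor in $I$. This coloring is proper.

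The other leaves are isolated in $G[S]$. Each of the $k-o(k)$ leaves is isolated independently, with probability
$$(1-p)^a\ge\beta^{1-\epsilon/4}>\beta.$$
With probability $1-o(1)$, there are enough of them to enlarge color class 1 to exactly $\lceil\beta k\rceil\le k/2$ vertices. The remaining leaves get color 2. So $G[S]$ is admissible.

Since $o_iMp\ge1/m$, we have $\mu_K(\mathcal N_x)\ge m^{-r}(1-p)^{O(1/p)}$. Also $\mu_I(\{\emptyset\})=(1-p)^a\ge\beta$. Lemma 12 therefore applies with $q=\Omega(m^{-r})$.

In part (a), $|X|=O(n^{1/2-\epsilon})$, so the distance is $o(1)+O(m^{r/2}n^{-\epsilon})$. In part (b), $|X|=O(n^{1-\gamma})$, so it is $o(1)+n\exp(-\Omega(m^{-r}n^\gamma))$. Both are $o(1)$ for large $c$.

*No instances.* Call $x\in X$ *crowded* if it shares a gadget neighbor with another vertex of $X$. A neighbor of $x$ in $L_i^b$ is uniform among $o_iM$ vertices, and at most $o_iR$ vertices of $X$ choose a neighbor there. Hence $x$ is crowded with probability at most $rR/M\le r\ln(1+t)/\kappa$. By Markov's inequality, at most $\eta a$ vertices are crowded, with probability at least $0.99$. Assume that this holds.

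Let $B$ induce a bipartite graph, and fix a proper 2-coloring of it. Let $X'$ be the set of uncrowded vertices of $B\cap X$ whose gadget neighbors all lie in $B$. Every other uncrowded vertex of $B\cap X$ can be charged to a distinct vertex of $K\setminus B$. Thus
$$|B|\le|K|+|X'|+\eta a+2.$$

Two vertices of $X'$ with the same color cannot contain opposite literals. Otherwise, their neighbors in $L_i^0$ and $L_i^1$ would be adjacent and have the same color. So the terms in each color class of $X'$ are simultaneously satisfiable, and $|X'|\le2\eta mR=2\eta a$. For large $m$, we obtain
$$|B|\le k-(1-3\eta)a+2<k-(1-\epsilon)D.$$

*Deciding the instance.* Run the supposed algorithm on $G$ in part (a), or on $G^+$ in part (b), stopping it at its time bound. Accept if it returns an induced bipartite subgraph with at least $k-(1-\epsilon)D$ vertices. Yes instances are accepted with probability at least $2/3-o(1)$, and No instances with probability at most $0.01+o(1)$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ◀

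### 4.3 Constant $p$ and $t$

Write $\operatorname{ind}(H)$ for the independence number of a graph $H$ on $N$ vertices. We use two known results. Both are proved by reductions, so they also hold in their randomized forms.

- For every constant $c\ge1$, distinguishing $\operatorname{ind}(H)\ge a$ from $\operatorname{ind}(H)<a/c$ is W[1]-hard with parameter $a$ (Lin [14]).
- Under ETH, no algorithm decides $\operatorname{ind}(H)\ge a$ in time $g(a)N^{o(a)}$ for a computable $g$ (Chen, Huang, Kanj and Xia [5]).

**Proof of Theorem 4.** We are given $H$ and $a$. Bounded values of $a$ can be handled by exhaustive search, so assume that $a$ is large. The function $h$ is continuous, monotone and unbounded in each of its parameters. Choose a rational value of the free parameter, depending only on $a$, with $a+1\le h\le a+2$. Put $n=g(a)N^4$ for a sufficiently large computable $g$, so that $n\ge f(p,t)$ and $k\ge\sqrt{g(a)}N^2$.

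Use the template in which $K$ has no edges, the graph on $X$ is $H$, and each $\mathcal N_x$ contains all subsets of $K$.

Suppose that $H$ has an independent set $I$ of size $a$. Each vertex of $K$ has no neighbor in $I$ with probability $(1-p)^a\ge\beta(1+p)$. With probability at least $0.99$, we can therefore complete $I$ to a color class of size $\lceil\beta k\rceil$ using such vertices. Apply Lemma 12(a) with $q=p^a$. For large $g$, it shows that $G$ is within distance $0.02$ of a mixture of $\mathrm{SRPB}$ distributions.

For any $H$, with probability at least $0.99$ every two vertices of $X$ have at least $N$ common neighbors in $K$. Let $B$ induce a bipartite graph. If $B\cap X$ contains an edge, then $B$ omits all common neighbors of its endpoints, so $|B|\le|K|+2$. Otherwise $|B\cap X|\le\operatorname{ind}(H)$. In both cases,
$$|B|\le k-a+\operatorname{ind}(H)+2.\tag{4}$$

(a) By (4), a solution of deficit $(1-\epsilon)h$ implies $\operatorname{ind}(H)\ge\epsilon a-4\ge\epsilon a/2$. Running the supposed algorithm and checking its output thus distinguishes $\operatorname{ind}(H)\ge a$ from $\operatorname{ind}(H)<\epsilon a/2$ in randomized fixed-parameter time. Lin's theorem completes the proof.

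(b) Given $H_0$ and $a_0$, let $H$ be three disjoint copies of $H_0$, and let $a=3a_0$. By (4), a solution of deficit zero implies $3\operatorname{ind}(H_0)\ge3a_0-2$, and hence $\operatorname{ind}(H_0)\ge a_0$. The supposed algorithm therefore decides whether $\operatorname{ind}(H_0)\ge a_0$ with bounded error in time $g'(a_0)N^{o(a_0)}$, for a computable $g'$. This contradicts randomized ETH. ◀

## 5 Conclusion

A planted bipartite graph can hide about $h$ of its vertices among the outside vertices, and replacing them can be a worst-case problem. Under the stated complexity assumptions, and when $p^{-C}\sqrt{n\ln n}\le k\le(1-\epsilon)n$, this determines both the leading constant of the polynomial-time deficit and the order of the exponent needed for deficit zero.

Two gaps remain for $k\approx n/2$ and $p=n^{-\gamma}$. First, we prove that the constant $\ln(1+t)$ is sharp only for small $\gamma$. For larger $\gamma<1/2$, our bounds differ by a factor $O(\sqrt{\log n})$. Second, for $\gamma>1/2$ and no added cut edges, our lower bound stops at $n^{1/2-\epsilon}$, because the simulation in Lemma 12(a) can conceal only about $\sqrt n$ prescribed vertices. We do not know whether a deficit polynomially smaller than $1/p$ is achievable there.
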